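# The Exponential Hinge-Loss Cost of Replacing Edges by Kernels in Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A max-margin Markov (M³) network uses both a kernel on the input and edges between the labels. We ask how many examples it costs to delete the edges and compensate with a better kernel. Suppose a task has per-label margin $\gamma$, with weights and edge features of norm at most one. We show that independent per-label classifiers with a suitable kernel always reach small hinge loss from $\exp(O(\gamma^{-2}))$ examples, if the degree and the number of classes are bounded. Our main result is that the exponent 2 cannot be improved. We construct tasks on a square grid with four classes that the relaxed M³ program learns from $O(\gamma^{-2})$ examples. On one of these tasks, any given independent learner needs $\exp(\gamma^{-2+o(1)})$ examples to beat the hinge loss of the zero predictor by a constant. This holds for every kernel chosen without the training labels and every predictor in the span of the sample, whatever its norm. For sequences with polynomially many classes, we obtain every exponent below $5/4$. The lower bounds concern hinge loss, not 0-1 error.

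## 1 Introduction

There are two standard ways to strengthen a classifier that must assign many labels at once. One can enrich the features, usually with a kernel, or one can couple the labels in a graphical model. The M³ networks of Taskar, Guestrin and Koller [19] do both. Their handwriting experiment suggests that the two resources can be traded, since a chain with linear features did about as well as independent SVMs with a cubic kernel. Such a trade is attractive, because a model without edges needs no inference. Liang, Daumé and Klein [12] pursued it under the name *structure compilation*.

The theory of M³ networks has mostly addressed a different question: how well a given network generalizes [19, 15, 6, 16, 3]. Limits that apply to all kernels have been studied separately. Parities need exponential dimension for exact representation [9, 4] and for approximation in squared loss [11, 10]. Under hinge loss, they need exponential dimension or norm [8]. It is also known that parities become easy when their partial sums are supplied as labels [21, 14].

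These facts do not determine the price of deleting edges, because the margin in [19] grows with the number of wrong labels. Consider the natural chain that accumulates a parity of $N$ bits. A unit weight vector gives each edge evidence of order $N^{-1/2}$, while overriding one edge can flip $N$ labels. The per-label margin is therefore of order $N^{-3/2}$, and the resulting lower bound is only exponential in $\gamma^{-2/3}$. A per-label margin forces most labels to be insensitive to local changes, and one might expect such labels to be easier for a kernel.

We show that they need not be. We build a grid on which *almost every* label is a parity of $N$ bits, and yet the margin is $N^{-1/2-o(1)}$. The margin holds even against the fractional labelings of the local relaxation, so the polynomial-size program of [19] learns these tasks. We combine the construction with a hinge-loss lower bound that needs no norm constraint, and with a kernel that simulates any network. For four-class grids, the logarithm of the worst-case number of examples that independent kernel learners need to reach small hinge loss is then $\gamma^{-2+o(1)}$. We know of no earlier work that determines this exponent.

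## 2 Networks and independent kernel learners

Let $\mathcal G$ be a graph with $l$ nodes, edge set $E$ and maximum degree $q\ge1$. Each node takes one of $k$ classes. Inputs $\mathbf x$ come from a finite set. Each edge $e=(i,j)$ has feature vectors $\mathbf f^e_{\mathbf x}(y_i,y_j)\in\mathbb R^d$ of norm at most 1. Their sum over the edges is $\mathbf f_{\mathbf x}(\mathbf y)$, and $h_{\mathbf w}(\mathbf x)$ maximizes $\mathbf w^\top\mathbf f_{\mathbf x}(\mathbf y)$, with ties broken in a fixed order.

A *task* consists of an input distribution and a target labeling $\mathbf t(\mathbf x)$. As in [19], put $\Delta\mathbf f_{\mathbf x}(\mathbf y)=\mathbf f_{\mathbf x}(\mathbf t(\mathbf x))-\mathbf f_{\mathbf x}(\mathbf y)$, and likewise for single edges. Let $\Delta\mathbf t_{\mathbf x}(\mathbf y)$ count the wrong labels. The task has *margin* $\gamma$ if some $\mathbf w$ with $\|\mathbf w\|\le1$ satisfies

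$$\mathbf w^\top\Delta\mathbf f_{\mathbf x}(\mathbf y)\ge\gamma\,\Delta\mathbf t_{\mathbf x}(\mathbf y)\qquad\forall\,\mathbf x,\mathbf y.\tag{1}$$

The *local polytope* $\mathcal M$ consists of all collections $\mu$ of node and edge distributions in which each edge distribution has the two node distributions as marginals. Taking expectations edge by edge and node by node defines $\Delta\mathbf f_{\mathbf x}(\mu)$ and $\Delta\mathbf t_{\mathbf x}(\mu)$. The task has *relaxed margin* $\gamma$ if (1) holds for every $\mu\in\mathcal M$. This is the stronger condition, and on forests the two coincide.

The *relaxed M³ program*, in its hard-margin form, minimizes $\|\mathbf w\|^2$ subject to $\mathbf w^\top\Delta\mathbf f_{\mathbf x}(\mu)\ge\Delta\mathbf t_{\mathbf x}(\mu)$ for all training inputs and all $\mu\in\mathcal M$. It has a polynomial-size formulation on every graph [19, Sec. 4]. We measure performance by the slack per label, or *hinge loss*:

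$$\mathcal H(\mathbf w,\mathbf x)=\frac1l\max_{\mu\in\mathcal M}\big[\Delta\mathbf t_{\mathbf x}(\mu)-\mathbf w^\top\Delta\mathbf f_{\mathbf x}(\mu)\big].\tag{2}$$

This bounds the per-label error of both exact and relaxed inference. Expected losses are taken over the sample and a fresh input. The classical leave-one-out argument for SVMs [20] gives the following guarantee, proved in Appendix A.

**Proposition 2.1** *On a task with relaxed margin $\gamma$, the relaxed M³ program trained on $m$ examples has expected hinge loss at most $4q^2/(\gamma^2(m+1))$.*

Now delete the edges. Let $\psi(\mathbf x,i,a)$ be any map into a Hilbert space, and give class $a$ at node $i$ the score $S(\mathbf x,i,a)=\langle\mathbf u,\psi(\mathbf x,i,a)\rangle$. The loss (2) becomes the average multiclass SVM loss

$$\mathcal H_0(\mathbf u,\mathbf x)=\frac1l\sum_i\max_a\big[I(a\ne t_i(\mathbf x))+S(\mathbf x,i,a)-S(\mathbf x,i,t_i(\mathbf x))\big].\tag{3}$$

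The predictor $\mathbf u=0$ has loss 1.

An *independent kernel learner* chooses $\psi$, possibly at random. It may use the graph, the edge features, the input distribution and the training inputs, but not the training labels. It then sees all the labels and returns, by any rule, a vector $\mathbf u$ in the span of the $mlk$ training vectors $\psi(\mathbf x^{(j)},i,a)$. Every node may therefore look at the whole input, and nodes may share parameters. The definition covers SVMs with any kernel and any regularization constant.

## 3 Simulating edges with a kernel

We first show that edges can always be replaced, at a cost independent of the size of the network. Call two inputs similar if a network with random weights tends to label them alike:

$$K\big((\mathbf x,i,a),(\mathbf x',i',a')\big)=\Pr_{\mathbf g\sim N(0,I)}\big[h_{\mathbf g}(\mathbf x)_i=a,\ h_{\mathbf g}(\mathbf x')_{i'}=a'\big].\tag{4}$$

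**Theorem 3.1** *Let $0<\epsilon<1$ and $\gamma>0$. An independent kernel learner with kernel (4) has expected hinge loss at most $\epsilon$ on every task with margin $\gamma$, provided that*

$$m\ \ge\ \frac{16}{\epsilon^2}\exp\Big(\frac{32q^2}{\gamma^2}\ln\frac{2k^2}{\epsilon}\Big).$$

The proof is in Appendix A. It perturbs the weights with Gaussian noise, as in McAllester's PAC-Bayesian analysis [15]. The theorem is a counterpart of the bound in [11] that is exponential in the VC dimension. Up to logarithms, the quantity in its exponent is the capacity term $q^2/\gamma^2$ of [19, Theorem 6.1].

## 4 Lower bound for grids

An *$N$-bit parity family* is a set of tasks indexed by $\alpha\in\{0,1\}^N$. They share a graph and edge features, and their inputs are uniform on $\{0,1\}^N$. A node is an *output* if it has two fixed, distinct classes such that, for all $\alpha$ and $\mathbf x$, its target is the first when $\alpha\cdot\mathbf x$ is even and the second otherwise.

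**Theorem 4.1** *For every sufficiently small $\gamma>0$, there is an $N$-bit parity family on a square grid with $k=4$ in which every task has relaxed margin $\gamma$. As $\gamma\to0$, each of $N$, $l$ and $d$ equals $\gamma^{-2+o(1)}$, and a fraction $1-o(1)$ of the nodes are outputs.*

The construction is in Appendix C. The nodes that are not outputs hold a proof that the outputs are right. This proof is the sum-check protocol [13], applied to an inner product as by Aaronson and Wigderson [1] and written out for every choice of the verifier's randomness, as in [2]. Soundness forces a labeling with false outputs to contradict the evidence in many places. We lay the proof out on nested squares, so that giving inconsistent answers requires a long boundary. Průša and Werner [17] showed that local polytopes can encode linear equations with few classes. Our encoding must also preserve the margin.

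The second ingredient shows that outputs are hard to learn independently. Write $\chi_\alpha(\mathbf x)=(-1)^{\alpha\cdot\mathbf x}$.

**Lemma 4.2** *Let $V$ be a space of real functions on $\{0,1\}^N$ of dimension at most $r$, where $r\ge1$. For uniform $\alpha$ and $\mathbf x$,*

$$E_\alpha\inf_{g\in V}E_{\mathbf x}\big(1-\chi_\alpha(\mathbf x)g(\mathbf x)\big)_+\ \ge\ 1-5\sqrt r\,2^{-N/4}.$$

The proof is in Appendix B. Unlike the hinge-loss bound of [8], the lemma does not restrict the size of $g$. Daniely, Linial and Shalev-Shwartz [7] remove such a restriction by adapting the distribution to the feature space. Here the distribution must be fixed first, since the space depends on the sample.

**Theorem 4.3** *On every task in the family of Theorem 4.1, the relaxed M³ program has expected hinge loss at most $64/(\gamma^2(m+1))$. For every independent kernel learner and every*

$$m\le2^{N/4}=\exp\big(\gamma^{-2+o(1)}\big),$$

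*some task in the family gives that learner expected hinge loss at least $1-o(1)$.*

**Proof:** The first claim is Proposition 2.1 with $q=4$.

For the second, draw $\alpha$ uniformly and condition on the training inputs and on $\psi$. These are independent of $\alpha$. At an output node, let $g(\mathbf x)$ be the score of the even class minus that of the odd class. The node's term in (3) is at least $(1-\chi_\alpha(\mathbf x)g(\mathbf x))_+$. Whatever the training labels are, $g$ lies in a fixed space of dimension at most $mlk$.

If a fraction $\phi$ of the nodes are outputs, Lemma 4.2 now bounds the expected loss from below by

$$\phi\big(1-5\sqrt{mlk}\,2^{-N/4}\big).\tag{5}$$

This is $1-o(1)$, since $\phi\to1$ and $lk$ is polynomial in $N$. Some $\alpha$ attains at least the average. ∎

Together, Theorems 3.1 and 4.3 show that the exponent 2 is exact on four-class grids, for every fixed target loss $\epsilon\in(0,1)$.

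## 5 Lower bound for sequences

On a chain the M³ program is exact, but a single edge can separate two inconsistent answers. This limits the length of the proof to about $1/\gamma$. We recover part of the loss by letting each position read several products at once.

**Theorem 5.1** *Fix $\eta\in(0,1)$. For every sufficiently small $\gamma$, there is a parity family on a chain with $N\ge\gamma^{-5/4+\eta}$ and $l,k\le\gamma^{-O_\eta(1)}$ in which every task has margin $\gamma$. The M³ program has expected hinge loss at most $16/(\gamma^2(m+1))$ on every task. Every independent kernel learner with $m\le2^{N/4}$ has expected hinge loss at least $1-o(1)$ on some task.*

The proof is in Appendix C.3.

## 6 Discussion

We have determined the exponent of the largest possible advantage, in hinge loss, of an M³ network over the kernel baseline against which it was first tested. The advantage is at most exponential in $\gamma^{-2}$ for bounded degree and alphabet. That exponent is already reached on the four-class grids of image labeling, with relaxed training and relaxed inference.

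Two questions remain. For chains with polynomially many classes, we have shown only that the exponent lies between $5/4$ and 2. Also, our lower bounds apply to the loss that the M³ program and the SVM optimize, and not to 0-1 error. Kamath, Montasser and Srebro [11] explain why a 0-1 version of Lemma 4.2 would require strong circuit lower bounds.

## A Proofs of the upper bounds

### A.1 Proposition 2.1

An edge is wrongly labeled only if one of its endpoints is. Hence $\|\Delta\mathbf f_{\mathbf x}(\mu)\|\le2q\,\Delta\mathbf t_{\mathbf x}(\mu)$. Let $V_{\mathbf x}$ be the convex hull of the vectors $\Delta\mathbf f_{\mathbf x}(\mu)/\Delta\mathbf t_{\mathbf x}(\mu)$, over the vertices $\mu$ of $\mathcal M$ other than the target. Its elements have norm at most $2q$. The constraints for $\mathbf x$ say that $\mathbf w^\top\mathbf v\ge1$ on $V_{\mathbf x}$.

Let $\mathbf w$ solve the program on $m+1$ examples. The KKT conditions give $\mathbf w=\sum_j\beta_j\mathbf v_j$, with $\mathbf v_j\in V_{\mathbf x^{(j)}}$, $\beta_j\ge0$ and $\beta_j(\mathbf w^\top\mathbf v_j-1)=0$. Thus $\sum_j\beta_j=\|\mathbf w\|^2\le\gamma^{-2}$.

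Let $\mathbf w'$ be the solution without example $j$. Its feasibility and its optimality give, respectively,

$$(\mathbf w-\beta_j\mathbf v_j)^\top(\mathbf w'-\mathbf w)\ge0,\qquad\mathbf w'^\top(\mathbf w-\mathbf w')\ge0.$$

Adding them yields $\|\mathbf w-\mathbf w'\|^2\le\beta_j\mathbf v_j^\top(\mathbf w-\mathbf w')$, so $\|\mathbf w-\mathbf w'\|\le2q\beta_j$. Since $\Delta\mathbf t\le l$,

$$\mathcal H(\mathbf w',\mathbf x^{(j)})\le\max_{\mathbf v\in V_{\mathbf x^{(j)}}}(1-\mathbf w'^\top\mathbf v)_+\le2q\|\mathbf w-\mathbf w'\|\le4q^2\beta_j.$$

Average over $j$ and use exchangeability. ∎

### A.2 Theorem 3.1

The feature map of (4) is the function $\mathbf g\mapsto I(h_{\mathbf g}(\mathbf x)_i=a)$ in Gaussian $L^2$. It has norm at most 1. Let $\mathbf w$ satisfy (1), and set

$$\tau^2=8\ln(2k^2/\epsilon),\qquad\lambda=2q\tau/\gamma,\qquad\mathbf u(\mathbf g)=\exp\big(\lambda\mathbf w^\top\mathbf g-\lambda^2\|\mathbf w\|^2/2\big).$$

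Then $\|\mathbf u\|^2\le e^{\lambda^2}$. The function $\mathbf u$ is the density of $N(\lambda\mathbf w,I)$ relative to $N(0,I)$. Hence $S(\mathbf x,i,a)=\Pr[\hat y_i=a]$, where $\hat{\mathbf y}=h_{\mathbf g+\lambda\mathbf w}(\mathbf x)$. The $i$th term of (3) is at most $2\Pr[\hat y_i\ne t_i(\mathbf x)]$. Writing $\Delta=\Delta\mathbf t_{\mathbf x}(\hat{\mathbf y})$, we get $\mathcal H_0(\mathbf u,\mathbf x)\le2E\Delta/l$.

Put $Z_e=\max_{a,b}\big(-\mathbf g^\top\Delta\mathbf f^e_{\mathbf x}(a,b)\big)$. At most $q\Delta$ edges are wrong in $\hat{\mathbf y}$. By (1) and the optimality of $\hat{\mathbf y}$,

$$2q\tau\Delta=\lambda\gamma\Delta\le-\mathbf g^\top\Delta\mathbf f_{\mathbf x}(\hat{\mathbf y})\le q\tau\Delta+\sum_e(Z_e-\tau)_+.$$

Each $Z_e$ is a maximum of $k^2$ centered Gaussians of variance at most 4. So $E(Z_e-\tau)_+\le k^2e^{-\tau^2/8}=\epsilon/2$. There are at most $ql/2$ edges and $\tau\ge1$, so $\mathcal H_0(\mathbf u,\mathbf x)\le\epsilon/2$ for every $\mathbf x$.

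The loss (3) is convex and 2-Lipschitz in $\mathbf u$. For such a loss, averaged stochastic subgradient descent from 0 has expected excess loss at most $2U/\sqrt m$ over any vector of norm at most $U$ [18, Ch. 14]. Its iterates stay in the span of the training vectors. Take $U=e^{\lambda^2/2}$. ∎

## B Proof of Lemma 4.2

We use the reweighting lemma of Cohen et al. [5, Lemma 1]. It states that for any matrix with $r$ columns and any $\delta>0$, one can multiply at most $r/\delta$ rows by factors in $[0,1]$ so that all leverage scores are at most $\delta$. Equivalently, every vector $f$ in the new column space satisfies $\max_{\mathbf x}f(\mathbf x)^2\le\delta\sum_{\mathbf x}f(\mathbf x)^2$.

Let $\kappa=\sqrt r\,2^{-N/4}$ and $\theta=\sqrt{\kappa/r}$. We may assume $\kappa<1/5$. All norms refer to the uniform probability measure. Taking $\delta=r/(\kappa2^N)$ gives a function $\omega:\{0,1\}^N\to[0,1]$ with $E\omega\ge1-\kappa$, such that $\|f\|_\infty\le\|f\|_2/\theta$ for all $f\in\omega V$. Since $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, we also have $\|f\|_1\ge\theta\|f\|_2$.

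The $\chi_\alpha$ form an orthonormal basis, so the squared norms of their projections onto $\omega V$ sum to at most $r$. The fraction of $\alpha$ whose projection has norm above $\kappa\theta$ is thus at most $r2^{-N}/(\kappa\theta)^2=\kappa$.

Fix any other $\alpha$. Let $g\in V$ have hinge loss $L\le1$, and put $f=\omega g$. The hinge loss dominates the negative part of $\chi_\alpha g$, and hence that of $\chi_\alpha f$. Therefore

$$1\ge E(\chi_\alpha f)_-=\tfrac12\big(\|f\|_1-E\chi_\alpha f\big)\ge\tfrac12(1-\kappa)\,\theta\|f\|_2,$$

which gives $\theta\|f\|_2\le3$. It follows that

$$L\ge E\,\omega(1-\chi_\alpha g)\ge1-\kappa-\kappa\theta\|f\|_2\ge1-4\kappa.$$

The same bound is trivial when $L>1$. Averaging over $\alpha$ gives at least $(1-\kappa)(1-4\kappa)\ge1-5\kappa$. ∎

## C Proofs of Theorems 4.1 and 5.1

### C.1 Fractional sum-check proofs

Let $\mathbb F$ be a field of characteristic 2 and size $B\ge4$, and fix $J\subset\mathbb F$ of size $B/4$. For integers $D,\rho\ge1$, put

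$$n=B^D,\qquad N=\rho(B/4)^D.$$

View $\alpha\in\{0,1\}^N$ as $\rho$ functions $J^D\to\{0,1\}\subset\mathbb F$. Interpolate them by polynomials $\hat\alpha_1,\dots,\hat\alpha_\rho$ of degree less than $B/4$ in each variable, and do the same for $\mathbf x$. The polynomial $P=\sum_i\hat\alpha_i\hat x_i$ has degree less than $B/2$ in each variable. Its sum over $J^D$ is $\alpha\cdot\mathbf x\bmod2$.

The $n$ points $p\in\mathbb F^D$ are called *cells*. A *level-$j$ block* consists of all cells with given first $D-j$ coordinates. Write $p[j]=p_{D-j+1}$. At each level $j=0,\dots,D$ there is a set $C_j$ of *messages*, each with a value in $\mathbb F$. Each cell has a true message $c^*_{p,j}\in C_j$.

- **Level 0.** A message is a histogram $c:\mathbb F\to\{0,\dots,\rho\}$ with total count $\rho$, and $\mathrm{val}(c)=\sum_a c(a)\,a$. The true message is the histogram of the products $\hat\alpha_i(p)\hat x_i(p)$, so its value is $P(p)$.
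- **Level $j\ge1$.** A message is a univariate polynomial $c$ of degree less than $B/2$, and $\mathrm{val}(c)=\sum_{\zeta\in J}c(\zeta)$. The true message is
$$c^*_{p,j}(\zeta)=\sum_{\nu\in J^{j-1}}P(p_1,\dots,p_{D-j},\zeta,\nu).$$

The true level-$j$ message is constant on each level-$j$ block. The definitions also give

$$c^*_{p,j}(p[j])=\mathrm{val}(c^*_{p,j-1})\quad(1\le j\le D),\qquad\mathrm{val}(c^*_{p,D})=\alpha\cdot\mathbf x\bmod2.$$

Hence the indicators $z^*_{p,j}(c)=I(c=c^*_{p,j})$ satisfy the following equations at every cell:

$$\sum_cz_{p,j}(c)=1\qquad(0\le j\le D),\tag{6}$$

$$\sum_{c:\,c(p[j])=a}z_{p,j}(c)+\sum_{c:\,\mathrm{val}(c)\ne a}z_{p,j-1}(c)=1\qquad(1\le j\le D,\ a\in\mathbb F).\tag{7}$$

These equations depend on neither $\alpha$ nor $\mathbf x$.

We arrange the cells in one of two ways. In the *path layout* they are ordered lexicographically, blocks are intervals, and we put $\Lambda=n$. In the *square layout*, $B$ is a power of 4 and we put $\Lambda=\sqrt n$. We identify $\mathbb F$ with pairs of base-$\sqrt B$ digits and read $p$ as a position in a $\sqrt n\times\sqrt n$ array, most significant digits first. Blocks are then squares.

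In both layouts, a real function $\varphi$ on a block $Q$ with mean $\bar\varphi$ satisfies

$$\sum_{p\in Q}|\varphi(p)-\bar\varphi|\le\Lambda\sum_{\{p,p'\}\subset Q\text{ adjacent}}|\varphi(p)-\varphi(p')|.\tag{8}$$

On an interval, each term on the left is at most the total variation. On a square, $|\varphi(p)-\varphi(p')|$ is at most the variation along the row of $p$ plus that along the column of $p'$. Average this over $p'$ and sum over $p$.

For arbitrary numbers $z_{p,j}(c)\ge0$, define three quantities:

- $W_j=\sum_p\sum_{c\ne c^*_{p,j}}z_{p,j}(c)$ is the weight on wrong level-$j$ messages.
- $A$ is the sum of the absolute violations of all equations (6) and (7).
- $\Gamma$ is the sum of $|z_{p,j}(c)-z_{p',j}(c)|$ over all $j$, all $c$, and all adjacent pairs of cells in a common level-$j$ block.

**Lemma C.1 (Fractional soundness)** $\ \|z-z^*\|_1\le3(D+1)2^D\,(W_0+A+\Lambda\Gamma).$

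**Proof:** Let $A_j$ and $\Gamma_j$ be the level-$j$ parts of $A$ and $\Gamma$. Fix $j\ge1$ and a level-$j$ block $Q$ with true message $c^*$. Let $\bar z(c)$ be the mean of $z_{p,j}(c)$ over $Q$, and let $X_p=\{c:c(p[j])\ne c^*(p[j])\}$.

Two distinct messages differ on at least half of $\mathbb F$, and $p[j]$ is uniform as $p$ ranges over $Q$. Therefore

$$\frac12\sum_{p\in Q}\sum_{c\ne c^*}z_{p,j}(c)\le\sum_{p\in Q}\sum_{c\in X_p}\bar z(c)\le\sum_{p\in Q}\sum_{c\in X_p}z_{p,j}(c)+\sum_c\sum_{p\in Q}|z_{p,j}(c)-\bar z(c)|.$$

Subtract (7), with $a=c^*(p[j])=\mathrm{val}(c^*_{p,j-1})$, from (6). This shows that $\sum_{c\in X_p}z_{p,j}(c)$ is at most the weight on wrong level-$(j-1)$ messages at $p$, plus the violations of these two equations. Apply (8) to the last term of the display and sum over blocks:

$$W_j\le2(W_{j-1}+A_j+\Lambda\Gamma_j).$$

Thus $W_j\le2^D(W_0+A+\Lambda\Gamma)$ for all $j$. Finally, (6) gives $\|z-z^*\|_1\le2\sum_jW_j+A$. ∎

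### C.2 Grids

Use the square layout with $\rho=1$. A level-0 message is then just a field element, and $c^*_{p,0}=\hat\alpha(p)\hat x(p)$. Give each cell one more variable $o_p$, whose true value is $\alpha\cdot\mathbf x\bmod2$, and the equation

$$o_p+\sum_{c:\,\mathrm{val}(c)\ne1}z_{p,D}(c)=1.\tag{9}$$

A cell now has $M=B+DB^{B/2}+1$ variables. Number them in the same way in every cell, with $o_p$ last. A cell has $D+2+DB\le M$ equations, each saying that some subset of its variables sums to 1.

**The graph.** Replace each cell by an $M^2\times M^2$ patch of pixels, which gives a square grid with $l=nM^4$ nodes. A class is a pair of bits $(h,v)$. Within a patch, $(r,s)$ denotes row $r$ and column $s$. We impose the following *tests*, read as equations over the integers.

1. Horizontally adjacent pixels of a patch have equal $h$. So do vertically adjacent pixels in column 1 from row $M$ downward.
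2. In each column $s\le M$ of a patch, adjacent pixels have equal $v$, and $v(s,s)=h(s,s)$.
3. The $i$th equation uses column $s=M+i$. For $1\le r\le M$, we test $v(r,s)=v(r-1,s)+h(r,s)$ if variable $r$ occurs in the equation, and $v(r,s)=v(r-1,s)$ otherwise. Here $v(0,s)$ means 0. We also test $v(M,s)=1$.
4. Every $v$ bit not mentioned so far equals 0.
5. Suppose two adjacent cells share a level-$j$ block, and variable $r$ is one of the $z_{p,j}(c)$. If the patches lie side by side, $h$ agrees across their border in row $r$. If one lies above the other, $v$ agrees across their border in column $r$.

In the target labeling, the $h$ bits of row $r$ carry the true value of variable $\min(r,M)$. The $v$ bits of column $s\le M$ carry the true value of variable $s$. The $v$ bits in item 3 carry the partial sums, which are 0 or 1, and all other $v$ bits are 0. This labeling passes every test. Every pixel with $r,s>M$ has class $(\alpha\cdot\mathbf x\bmod2,\ 0)$, so at least a fraction $(1-1/M)^2$ of the nodes are outputs.

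**The features.** Assign each one-pixel test to an incident edge. Each pixel has at most one such test and each edge has at most two two-pixel tests, so an edge receives at most four tests.

Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{p,a}$ for $p\in\mathbb F^D$ and $a\in\mathbb F$, so $d=nB+1$. The feature of an edge is $-\mathbf e_0/8$ times the number of its tests that fail. If row $r$ of patch $p$ carries $z_{p,0}(c)$, the edge from $(r,1)$ to $(r,2)$ has the additional term

$$\frac{h(r,1)}{2\sqrt B}\sum_{a:\ a\hat x(p)=c}\mathbf e_{p,a}.$$

All features have norm at most 1, and none depends on $\alpha$. For task $\alpha$ we use the unit vector

$$\mathbf w=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt n}\sum_p\mathbf e_{p,\hat\alpha(p)}\Big).$$

**The margin.** Fix $\mu\in\mathcal M$. In each patch, set variable $r$ equal to the mean of $h(r,1)$ under $\mu$. This defines $z$ and the $o_p$. Let $\Phi$ be the sum of the failure probabilities of all tests, and let $\Phi_p$ be the part due to tests 1–4 in patch $p$. Put $\Psi=\sum_p\big(1-z_{p,0}(c^*_{p,0})\big)\ge0$. Then

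$$\mathbf w^\top\Delta\mathbf f_{\mathbf x}(\mu)=\frac{\Phi}{8\sqrt2}+\frac{\Psi}{2\sqrt{2Bn}}\ge\frac{\Psi+\sqrt n\,\Phi}{12\sqrt{Bn}}.\tag{10}$$

It remains to bound $\Delta\mathbf t_{\mathbf x}(\mu)$. The two sides of a test differ by at most 2. By local consistency, the means of the bits therefore satisfy each test up to twice its failure probability.

Each bit in a patch is meant to carry the sum of some subset of the cell's variables, possibly empty. This identity follows by adding tests, each used at most once. Hence the mean of the bit is within $2\Phi_p$ of that sum. In the same way, each of the cell's equations holds up to $2\Phi_p$. A variable shared by adjacent cells $p,p'$ differs between them by at most $2\Phi_p+2\Phi_{p'}$ plus twice the failure probability of its border test. A cell has at most four neighbors, so

$$A\le2M\Phi,\qquad\Gamma\le8M\Phi,\qquad W_0\le\Psi+A,$$

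where the last inequality uses (6). Lemma C.1 gives

$$\|z-z^*\|_1\le3(D+1)2^D\big(\Psi+12M\sqrt n\,\Phi\big).$$

Let $\delta_p$ be the contribution of cell $p$ to $\|z-z^*\|_1$. By (9), $o_p$ is within $\delta_p+2\Phi_p$ of its true value. So the mean of any bit in the patch is within $2\delta_p+4\Phi_p$ of its target. This distance is the probability that the bit is wrong. A patch has $2M^4$ bits, and hence

$$\Delta\mathbf t_{\mathbf x}(\mu)\le M^4\big(4\|z-z^*\|_1+8\Phi\big)=O(D2^DM^5)\,\big(\Psi+\sqrt n\,\Phi\big).\tag{11}$$

By (10) and (11), every task has relaxed margin

$$\gamma_D=\frac{c_0}{D2^DM^5\sqrt{Bn}}$$

for an absolute constant $c_0>0$.

**The parameters.** For $D\ge16$, let $B$ be the largest power of 4 with $B^2\le D$. Then $\ln n=D\ln B$ with $B\to\infty$, while $\ln M=O(B\ln B+\ln D)=o(D)$. So $B$, $D$, $M$ and $4^D$ are all $n^{o(1)}$. It follows that $\gamma_D=n^{-1/2-o(1)}$ and that $N$, $l$ and $d$ are $n^{1+o(1)}$.

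Given a small $\gamma$, take the largest $D$ with $\gamma_D\ge\gamma$. The ratio of the values of $\ln n$ at $D+1$ and at $D$ tends to 1, so $n=\gamma^{-2+o(1)}$. This proves Theorem 4.1. ∎

### C.3 Sequences

Use the path layout with $B$ constant and $\rho=\lfloor n^{1/4}\rfloor$. The chain consists of the $n$ cells followed by a tail of $Dn$ nodes. A class is a tuple $(c_0,\dots,c_D)$ of messages, so $k\le(\rho+1)^BB^{BD/2}=n^{O(B)}$. Name two of the classes *even* and *odd*. The tests are as follows.

1. At cell $p$, $c_j(p[j])=\mathrm{val}(c_{j-1})$ holds for all $j\ge1$.
2. Adjacent cells agree on $c_j$ at every level $j$ at which they share a block.
3. The first tail node is *odd* if $\mathrm{val}(c_D)=1$ at the last cell, and *even* otherwise.
4. Adjacent tail nodes are equal.

The target puts the true messages at the cells and the parity on the tail. It passes every test, and all tail nodes are outputs.

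Assign test 1 at cell $p$ to the edge on its right. As before, each failed test contributes $-\mathbf e_0/8$ to the feature of its edge. With new orthonormal vectors $\mathbf e_{p,i,a}$, the edge to the right of $p$ also has the term

$$\frac1{4\rho\sqrt{\rho B}}\sum_{i\le\rho}\sum_{a\in\mathbb F}\Big(2c_0\big(a\hat x_i(p)\big)-\frac{\|c_0\|^2}\rho\Big)\mathbf e_{p,i,a}.$$

Here $c_0$ is the histogram at $p$, viewed as an integer vector. Each bracket has absolute value at most $2\rho$, so this term has norm at most $1/2$. For task $\alpha$, use the unit vector

$$\mathbf w=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt{n\rho}}\sum_{p,i}\mathbf e_{p,i,\hat\alpha_i(p)}\Big).$$

The term above then contributes the score

$$\frac{2\langle c_0,c^*_{p,0}\rangle-\|c_0\|^2}{4\rho^2\sqrt{2Bn}}=\frac{\|c^*_{p,0}\|^2-\|c_0-c^*_{p,0}\|^2}{4\rho^2\sqrt{2Bn}}.$$

Since $\rho^2\le\sqrt n$, a wrong histogram loses at least $1/(6n\sqrt B)$.

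Fix $\mu\in\mathcal M$. Let $z_{p,j}$ be the marginal of $c_j$ at $p$, and let $\Phi$ be the sum of the failure probabilities of the tests. Then

$$\mathbf w^\top\Delta\mathbf f_{\mathbf x}(\mu)\ge\frac{W_0+n\Phi}{12n\sqrt B}.$$

Equation (6) holds exactly. A tuple that passes test 1 satisfies all $DB$ equations (7), and any tuple violates each by at most 1. So $A\le DB\Phi$. Test 2 gives $\Gamma\le2D\Phi$.

The cells contribute at most $\|z-z^*\|_1$ to $\Delta\mathbf t_{\mathbf x}(\mu)$. All cells share the level-$D$ block, so $c_D$ is wrong at the last cell with probability at most $W_D/n+\Gamma$. Each tail node is therefore wrong with probability at most $W_D/n+\Gamma+\Phi$. Since $W_D\le\|z-z^*\|_1$, Lemma C.1 with $\Lambda=n$ gives

$$\Delta\mathbf t_{\mathbf x}(\mu)\le(D+1)\|z-z^*\|_1+Dn(\Gamma+\Phi)=O(BD^32^D)\,(W_0+n\Phi).$$

The margin is thus $\Omega\big(1/(B^{3/2}D^32^Dn)\big)$. Put $b=1/\log_2B$. As $D\to\infty$, this bound is $n^{-1-b-o(1)}$, while $N=\Theta(n^{5/4-2b})$. Choose $B$ so large that $(5/4-2b)/(1+b)>5/4-\eta$. Increasing $D$ by one changes $n$ by a constant factor, so every small $\gamma$ admits a choice of $D$ with margin at least $\gamma$ and $N\ge\gamma^{-5/4+\eta}$.

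The guarantee for the M³ program is Proposition 2.1 with $q=2$. The lower bound is (5), with $\phi=D/(D+1)$ and $lk$ polynomial in $N$. This proves Theorem 5.1. ∎
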